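# A spectral threshold for root-$n$ $k$NN estimation in partial linear modeling with an independent Gaussian curve

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether adjusting for a curve by $k$ nearest neighbours ($k$NN) can give a slower rate for the linear parameter than ignoring the curve. The curve is Gaussian and independent of the scalar covariates, and $\sqrt n\ll k\ll n$. Suppose that the regression operator is a nonconstant smooth function of finitely many principal scores. For covariance eigenvalues $\lambda_j\sim\lambda e^{-c\sqrt j}$, the $k$NN estimator has the oracle normal limit if $c>c_*$ and is not root-$n$ consistent if $c<c_*$, where $c_*^2=\pi^2/18-2\log^2\frac{1+\sqrt5}{2}$. For slower stretched-exponential decay and for polynomial decay, which includes Brownian motion, we find the exact exponent of the loss. We also give the threshold for Hölder operators, and show that a doubly stochastic version of the weights removes the loss.

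**Keywords** $k$NN estimate · Functional data analysis · Partial linear regression · Gaussian measure · Hubness

## 1 Introduction

Consider the semi-functional partial linear model

$$Y=\mathbf X^T\boldsymbol\beta+m(\zeta)+\varepsilon, \tag{1.1}$$

with a covariate $\mathbf X\in\mathbb R^p$, a random curve $\zeta$, an unknown operator $m$ and a centred error $\varepsilon$. Following Robinson (1988) and Speckman (1988), one estimates $\boldsymbol\beta$ by smoothing $Y$ and $\mathbf X$ on $\zeta$ and regressing one residual on the other. Aneiros-Pérez and Vieu (2006) did this with functional kernel weights, and Ling, Aneiros and Vieu (2020) with $k$NN weights.

The limit law in these papers does not depend on the smoother. It rests on small-ball conditions, which are still in use (see e.g. Feng et al. 2022). Those of Ling et al. (2020) require regularly varying small-ball probabilities, so they exclude every infinite-dimensional Gaussian law under the Hilbert norm. In their simulations, $\mathbf X$ is independent of the curve, the curves span a single direction, and the choice of smoother hardly affects the estimate of $\boldsymbol\beta$.

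What happens in this design when the curves really are infinite-dimensional? Independence is the most favourable case, because there is no confounding to remove. Ordinary least squares with an intercept, which ignores $\zeta$, is root-$n$ consistent. One would expect a consistent adjustment for $\zeta$ only to reduce the variance.

We show that it can instead make the rate worse. The estimator applies the *transpose* of the weight matrix to the smoothing bias of $m$. The rows of this matrix sum to one, but its columns need not: some curves, called hubs, are neighbours of many others. As neighbourhoods shrink, the bias decreases and the hubs grow. For Gaussian curves with stretched-exponential or polynomial eigenvalues, and $\sqrt n\ll k\ll n$, we determine which effect wins, apart from the critical constant itself.

In $\mathbb R^d$ a point is among the $k$ nearest neighbours of at most $C_dk$ others (Stone 1977). Such counts enter the variance of matching estimators (Abadie and Imbens 2006), and they become skewed as $d$ grows (Radovanović et al. 2010). A related dimension effect is known for Gaussian maximal operators (Criado and Sjögren 2014). The closest work is by Hörmann and Strenger (2025), on a dependence coefficient. They construct non-Gaussian curves whose nearest neighbour graph has polynomially growing maximal degree, and they bound that degree for independent scores with rapidly decreasing eigenvalues. Our problem requires matching upper and lower bounds for a signed, bias-weighted second moment of the degrees. We know of no earlier result giving such bounds, or the resulting threshold and rates.

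Section 2 defines the estimators, and Sect. 3 states the assumptions and results. Section 4 discusses their scope. The proofs are in Sect. 5.

## 2 Model and estimators

Let $(Y_i,\mathbf X_i,\zeta_i)$, $1\le i\le n$, be i.i.d. from (1.1), with $\zeta$ in a separable semi-metric space $(\mathcal F,d)$. Write $B(x,r)$ for a closed ball. Let $H_i$ be the smallest radius for which $B(\zeta_i,H_i)$ contains at least $k$ sample curves, counting $\zeta_i$. For a kernel $K$, set

$$W_{ij}=\frac{K(d(\zeta_i,\zeta_j)/H_i)}{\sum_{l=1}^nK(d(\zeta_i,\zeta_l)/H_i)}.$$

Let $\mathbb X$ be the matrix with rows $\mathbf X_i^T$, and let $\mathbf Y$ be the vector of responses. The estimator of Ling et al. (2020) is

$$\widehat{\boldsymbol\beta}_n=(\mathbb X^TA\mathbb X)^{-1}\mathbb X^TA\mathbf Y,\qquad A=(I-W)^T(I-W). \tag{2.1}$$

The Moore–Penrose inverse is used if the matrix is singular.

For the modified estimator, let $\overline W_{ij}=1/k$ if $j$ is among the $k$ nearest neighbours of $i$, and $0$ otherwise. The index $i$ itself comes first, and other ties are broken by index. Put

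$$V_j=\sum_i\overline W_{ij},\qquad S=\overline W\operatorname{diag}(V_1^{-1},\dots,V_n^{-1})\,\overline W^T. \tag{2.2}$$

Define $\check{\boldsymbol\beta}_n$ by (2.1) with $S$ in place of $W$.

*Remark 1* The matrix $S$ averages over curves that share a neighbour, and it discounts popular neighbours. This normalization is known in graph learning (Liu et al. 2010; see also Coifman and Hirn 2013).

## 3 Asymptotic properties

### 3.1 Technical assumptions

**(A1)** $\mathbf X$, $\zeta$ and $\varepsilon$ are independent. The matrix $\Sigma=\operatorname{Cov}(\mathbf X)$ is finite and positive definite, $E\varepsilon=0$, and $0<\sigma^2=E\varepsilon^2<\infty$.

**(A2)** $K$ is measurable and vanishes outside $[0,1]$. For some $C$, we have $C^{-1}(1-u)\le K(u)\le C$ on $[0,1]$.

**(A3)** $k/\sqrt n\to\infty$ and $k/n\to0$.

**(A4)** $\mathcal F$ is a Hilbert space and $d(x,y)=\|x-y\|$. The law $\mu$ of $\zeta$ is centred Gaussian, with orthonormal covariance eigenbasis $(e_j)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. For some $\lambda>0$, one of the following holds:

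- **(E)** $\lambda_j\sim\lambda\exp(-cj^\delta)$, with $c,\delta>0$;
- **(P)** $\lambda_j\sim\lambda j^{-1/a}$, with $0<a<1$.

Write $x_j=\langle x,e_j\rangle$ and $x_{[q]}=(x_1,\dots,x_q)$. For $0<\alpha\le1$, let $\mathcal M_\alpha$ be the Banach space of Hölder operators, with norm

$$|m(0)|+\sup_{x\ne y}\frac{|m(x)-m(y)|}{\|x-y\|^\alpha}.$$

Let $\mathcal M_2$ consist of the operators $m(x)=f(x_{[q]})$, where $q$ is finite and $f\in C^2(\mathbb R^q)$ has bounded first and second derivatives. Throughout, $\alpha\in(0,1]\cup\{2\}$.

*Remark 2* Conditions (A2) and (A3) cover all the kernels and sequences $k$ allowed in Theorem 1 of Ling et al. (2020), including the Epanechnikov kernel. Their small-ball assumption fails under (A4), so our results do not contradict that theorem.

### 3.2 Main results

Set

$$J=\frac{\pi^2}{9}-4\log^2\frac{1+\sqrt5}{2}\approx0.1704,\qquad T_n=\Big\{2\Big(1+\frac1\delta\Big)c^{1/\delta}\log\frac nk\Big\}^{\delta/(1+\delta)}.$$

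**Theorem 1** *Assume (A1)–(A4) with (E).*

*(i) If $\delta>1/2$, or if $\delta=1/2$ and $\alpha c^2>J$, then for every $m\in\mathcal M_\alpha$,*

$$\sqrt n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)\xrightarrow{d}N(0,\sigma^2\Sigma^{-1}).$$

*(ii) If $\delta<1/2$, or if $\delta=1/2$ and $2c^2<J$, then for every nonconstant $m\in\mathcal M_2$,*

$$\frac{\log\big(\sqrt n\,|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta|\big)}{T_n^{1/\delta-1}}\xrightarrow{P}\frac{J}{4\delta c^{1/\delta}}-1_{\{\delta=1/2\}}>0.$$

*(iii) If $\alpha\le1$, $\delta=1/2$ and $\alpha c^2<J$, then the operators $m\in\mathcal M_\alpha$ for which $\sqrt n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)=O_P(1)$ form a meagre subset of $\mathcal M_\alpha$.*

For polynomial decay, let $z_1,\dots,z_4$ be the roots of

$$(z^2-z+\theta)\big(z^2-(1+2\theta)z+\theta(3-2\theta)\big),\qquad \tfrac12\le\theta\le1.$$

They have positive real parts. Using principal powers, put $\Lambda(\theta)=2+2\theta-\sum_{l=1}^4z_l^a$.

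**Theorem 2** *Assume (A1)–(A4) with (P). The function $\Lambda$ has a unique zero $\theta_a\in(1/2,1)$, and for every nonconstant $m\in\mathcal M_2$,*

$$|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta|=n^{-1/2}\,(n/k)^{1-\theta_a+o_P(1)}.$$

*Remark 3* For Brownian motion in $L^2[0,1]$ we have $a=1/2$, and $\theta_a\approx0.978$ solves

$$2+2\theta=\sqrt{1+2\sqrt\theta}+\sqrt{1+2\theta+2\sqrt{3\theta-2\theta^2}}.$$

The case $\delta=1/2$ arises for analytic random images. A stationary Gaussian field on the two-dimensional torus with Fourier variances $e^{-r|\xi|}$, $\xi\in\mathbb Z^2$, satisfies (E) with $\delta=1/2$ and $c=r/\sqrt\pi$.

*Remark 4* In Theorems 1(ii) and 2, $\sqrt n|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta|\to\infty$ in probability, even for $m(x)=x_1$. Any confidence region centred at $\widehat{\boldsymbol\beta}_n$ with diameter $O_P(n^{-1/2})$ then has coverage tending to zero.

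The last result does not assume (A1)–(A4).

**Theorem 3** *Let $\mathcal F$ be a separable semi-metric space and $0<\alpha\le1$, with $E\,d(\zeta,x_0)^{2\alpha}<\infty$ for some $x_0$. Let $\mathbf X=g(\zeta)+\boldsymbol\eta$, where $E(\boldsymbol\eta\mid\zeta)=0$, $E(|\boldsymbol\eta|^2\mid\zeta)$ is bounded, and $\Sigma=E\boldsymbol\eta\boldsymbol\eta^T$ is positive definite. Let $\varepsilon$ be independent of $(\mathbf X,\zeta)$, with mean zero and variance $\sigma^2<\infty$. If $m$ and $g$ are $\alpha$-Hölder, $k\to\infty$ and $k/n\to0$, then*

$$\sqrt n(\check{\boldsymbol\beta}_n-\boldsymbol\beta)=\frac{\Sigma^{-1}}{\sqrt n}\sum_i\boldsymbol\eta_i\varepsilon_i+o_P(1)+O_P\Big(\frac1{\sqrt n}\sum_iH_i^{2\alpha}\Big).$$

*The last term is absent if $g$ is constant. In particular, $\sqrt n(\check{\boldsymbol\beta}_n-\boldsymbol\beta)\xrightarrow{d}N(0,\sigma^2\Sigma^{-1})$ in all the cases of Theorems 1 and 2.*

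## 4 Concluding remarks

By Theorem 3, the loss in Theorems 1 and 2 comes from the weights, and the model itself still allows the oracle limit. The results are asymptotic. The Brownian exponent $1-\theta_a\approx0.022$ is small, and we make no claim about the size of the effect in moderate samples. We have not treated the critical case $\delta=1/2$, $\alpha c^2=J$, nor the estimator (2.1) outside the range (A3).

## 5 Proofs

We compare small balls with exponentially tilted Gaussian laws. This device is familiar from random coding and randomly centred small balls (Dembo and Kontoyiannis 2002; Dereich 2003). To identify $J$, we need a comparison that is uniform in the centre and much sharper than logarithmic equivalence. Lemma 2 provides it.

Until Sect. 5.3, (A1)–(A4) hold and $n$ is large. The constant $C$ may change from line to line. Put $N=n/k$ and $L=\log N$, and note that $N\le k$. For $x,y\in\mathcal F$, write $u_j=x_j/\sqrt{\lambda_j}$ and $v_j=y_j/\sqrt{\lambda_j}$.

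We use two standard facts. Spheres are $\mu$-null. Also, $\mu$ is log-concave (Borell 1974): for balls $B,B'$ and $0<s<1$,

$$\mu(sB+(1-s)B')\ge\mu(B)^s\mu(B')^{1-s}.$$

### 5.1 Some technical lemmas

For $t>0$, let $\rho_j=\rho_j(t)=t\lambda_j/(1+t\lambda_j)$ and

$$F(t)=\tfrac12\sum_j\log(1+t\lambda_j),\qquad D(t)=\sum_j\rho_j,\qquad\Omega(t)=\sum_j\rho_j(1-\rho_j).$$

The function $D=2tF'$ is increasing, and $D\le2F$. Define $\tau$ by $F(\tau)=L$, and put $D_n=D(\tau)$. Set

$$P_1=1+s+\theta s^2,\qquad P_2=1+(1+2\theta)s+\theta(3-2\theta)s^2,$$

$$\phi_\theta(s)=(1+\theta)\log(1+s)-\tfrac12\log(P_1P_2),\qquad\Lambda_t(\theta)=\sum_j\phi_\theta(t\lambda_j).$$

For $\theta\in[1/2,1]$, both $P_1$ and $P_2$ are of order $(1+s)^2$. Hence

$$\partial_\theta\phi_\theta=\log(1+s)+O\Big(\frac s{1+s}\Big),\qquad
\partial_\theta^2\phi_\theta=\frac{s^4}{2P_1^2}+\frac{(\partial_\theta P_2)^2}{2P_2^2}+\frac{2s^2}{P_2}\asymp\frac{s^2}{(1+s)^2}. \tag{5.1}$$

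Finally, define

$$(\theta_*,\Gamma)=\Big(1,\ \frac{J\,T_n^{1/\delta-1}}{4\delta c^{1/\delta}}\Big)\ \text{ under (E)},\qquad(\theta_*,\Gamma)=\big(\theta_a,(1-\theta_a)L\big)\ \text{ under (P)}.$$

**Lemma 1** *As $t\to\infty$ and $n\to\infty$, the following hold.*

*(a) Under (E), $D(t)\sim(c^{-1}\log t)^{1/\delta}$, $\Omega(t)=O(1+(\log t)^{1/\delta-1})$ and $\log\tau\sim T_n$.*

*(b) Under (P), $2F(t)\sim(\lambda t)^a\pi/\sin(\pi a)$, $D(t)\sim2aF(t)$ and $\Lambda_t(\theta)/F(t)\to\Lambda(\theta)$. The zero $\theta_a$ exists and is unique, and $\Lambda_t'(\theta_a)\asymp F(t)$.*

*(c) In both cases, for fixed $C$ and uniformly in $t\in[\tau/C,C\tau]$,*

$$2(1-\theta_*)L+\Lambda_t(\theta_*)=2\Gamma+o(\Gamma+\log\tau).$$

*Proof* Direct calculation gives

$$\phi_{1/2}(s)=\tfrac12\log\frac{1+s}{1+s+s^2/2}<0,\qquad\phi_1(s)=-\tfrac12\log\Big(1-\frac{s^2}{(1+s)^4}\Big)>0. \tag{5.2}$$

Under (E), the number of $j$ with $\lambda_j\ge e^{-r}$ is $((r+\log\lambda+o(1))/c)^{1/\delta}+O(1)$. Let $\phi$ be continuous, with $|\phi(s)|\le C\min(s,1/s)$. Summing over short intervals of $\log s$, and using this bound for the tails, gives

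$$\sum_j\phi(t\lambda_j)=\frac{(\log t)^{1/\delta-1}}{\delta c^{1/\delta}}\Big(\int_0^\infty\phi(s)\frac{ds}s+o(1)\Big)+O(1). \tag{5.3}$$

This bounds $\Omega$. The equivalent for $D$ follows from $|D(t)-\#\{j:t\lambda_j\ge1\}|\le2\Omega(t)$. Integrating $F'=D/(2t)$ gives $\log\tau\sim T_n$.

For $z\notin(-\infty,0]$, differentiation in $\log z$ shows that

$$\int_0^\infty\log\frac{(1+zs)(1+s/z)}{(1+s)^2}\,\frac{ds}s=(\log z)^2.$$

At $\theta=1$, the polynomials $P_1$ and $P_2$ correspond to $z=e^{i\pi/3}$ and $z=((1+\sqrt5)/2)^2$. Thus $\int_0^\infty\phi_1(s)\,ds/s=J/2$, and (5.3) proves (c) under (E).

Under (P), for continuous $\phi$ with $|\phi(s)|\le C\log(1+s)$, Riemann summation gives

$$(\lambda t)^{-a}\sum_j\phi(t\lambda_j)\to a\int_0^\infty\phi(s)s^{-a-1}ds.$$

The limit is $z^a\pi/\sin(\pi a)$ for $\phi(s)=\log(1+zs)$ with $\operatorname{Re}z>0$. It is $a\pi/\sin(\pi a)$ for $\phi(s)=s/(1+s)$. Since $P_1P_2=\prod_l(1+z_ls)$, the three limits in (b) follow.

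By (5.1) and (5.2), $\Lambda$ is convex and $\Lambda(1/2)<0<\Lambda(1)$. It therefore has exactly one zero in $(1/2,1)$. The derivative $\Lambda_t'(\theta_a)$ lies between the slopes of the chords of $\Lambda_t$ over $[1/2,\theta_a]$ and $[\theta_a,1]$. Both slopes are positive and of order $F(t)$. Finally, $\Lambda_t(\theta_a)=o(F(t))$ gives (c). □

In both cases, Lemma 1 implies

$$L/\tau\to0,\qquad\log\tau=o(L),\qquad\log L=o(D_n),\qquad\log L=o(\Gamma+\log\tau).$$

Since $tF'/F$ tends to $0$ or $a$, there is a fixed $a'\in(0,1)$ such that

$$F(M\tau)\le M^{a'}L\quad\text{for all }M\ge1. \tag{5.4}$$

We call the decay *slow* under (P), and under (E) with $\delta\le1/2$. For slow decay,

$$\log\tau+\sqrt{D_n}=O(\Gamma). \tag{5.5}$$

Now define the population rank $\Pi(x,y)=\mu(B(x,\|x-y\|))$. For each $x$, the variable $\Pi(x,\zeta)$ is uniform on $[0,1]$. Put

$$\Psi_t(x)=-\log\int e^{-t\|x-y\|^2/2}\mu(dy)=F(t)+\tfrac12\sum_j\rho_ju_j^2,$$

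$$\ell_t(x,y)=\Psi_t(x)-\tfrac t2\|x-y\|^2,\qquad\nu_{x,t}(dy)=e^{\ell_t(x,y)}\mu(dy).$$

Under the probability measure $\nu_{x,t}$, the $v_j$ are independent $N(\rho_ju_j,1-\rho_j)$. Consequently, the mean of $\ell_t(x,\cdot)$ is

$$I_t(x)=F(t)-\tfrac12D(t)+\tfrac12\sum_j\rho_j^2u_j^2,$$

and its variance is

$$\sum_j\big(\tfrac12\rho_j^2+\rho_j^2(1-\rho_j)u_j^2\big)=t\,\partial_tI_t(x)\le2I_t(x). \tag{5.6}$$

The inequality uses $-\log(1-\rho)-\rho\ge\rho^2/2$.

The function $t\mapsto I_t(x)$ increases from zero, and $I_t(x)\ge F(t)-D(t)/2\ge F(t/e)$. Let $t(x)$ be the largest point of the grid $\{e^{i/L}:i\in\mathbb Z\}$ at which $I_t(x)\le L-\log L$. Then $t(x)\le e\tau$.

**Lemma 2** *For all $x,y\in\mathcal F$:*

*(a) $\Pi(x,y)\le e^{-\ell_t(x,y)}$ for every $t>0$;*

*(b) if $\Pi(x,y)\le2/N$, then $e^{\ell_{t(x)}(x,y)}\ge N/(e^3L)$.*

*Proof* For (a), integrate $e^{\ell_t(x,\cdot)}$ over $B(x,\|x-y\|)$.

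For (b), put $\ell=\ell_{t(x)}(x,\cdot)$ and $\iota=I_{t(x)}(x)$. By (5.6) and the maximality of $t(x)$,

$$L-\log L\ge\iota\ge e^{-2/L}(L-\log L)\ge L-\log L-2.$$

Under $\nu_{x,t(x)}$, let $Z$ be $\ell$ minus an independent standard exponential variable. It has mean $\iota-1$, variance at most $1+2L$, and density $\psi(s)=e^s\mu\{\ell\ge s\}$. This density is log-concave, because $\ell$ is concave and $\mu$ is log-concave. Jensen's inequality and the Gaussian bound on entropy give

$$\log\psi(\iota-1)\ge E\log\psi(Z)\ge-\tfrac12\log\big(2\pi e(1+2L)\big).$$

Therefore

$$\mu\{\ell\ge\iota-1\}\ge\frac{eL}{N\sqrt{2\pi e(1+2L)}}>\frac2N.$$

The set on the left is a ball centred at $x$, so it contains every $y$ with $\Pi(x,y)\le2/N$. □

The next lemma handles kernels that vanish at $1$. Put

$$u^*(x)=\sup_{l\ge1}\frac1l\sum_{j\le l}u_j^2,\qquad M(x)=\{16L(1+u^*(x))\}^{1/(1-a')}.$$

Chernoff's bound gives $\mu\{u^*>s\}\le\sum_{l\ge1}(\sqrt2e^{-s/4})^l$, and hence $\mu\{u^*>s\}\le Ce^{-s/4}$. Every fixed moment of $M(\zeta)$ is thus at most $L^C$.

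**Lemma 3** *If $M=M(x)<\infty$ and $\mu(B(x,r))\ge1/(2N)$, then $\mu(B(x,(1-1/M)r))>1/(4N)$.*

*Proof* Apply Lemma 2(a) at $t=e\tau$. Since $F(e\tau)\ge L+D_n/2$, we get $e\tau r^2\ge D_n-2\log2$, so $r^2\ge1/\tau$.

The $\rho_j$ decrease in $j$, so summation by parts gives $\sum_j\rho_ju_j^2\le u^*(x)D(t)$. By (5.4),

$$\Psi_{M\tau}(x)\le(1+u^*(x))M^{a'}L=M/16.$$

Splitting the integral that defines $\Psi_{M\tau}(x)$ at radius $r/2$ yields

$$\mu(B(x,r/2))\ge e^{-M/16}-e^{-M/8}\ge e^{-M/4}.$$

By log-concavity,

$$\mu(B(x,(1-1/M)r))\ge\mu(B(x,r))^{1-2/M}\mu(B(x,r/2))^{2/M}\ge\frac{e^{-1/2}}{2N}>\frac1{4N}.\qquad\square$$

For a large constant $C_0$, define the sets of good and bad centres by

$$\mathcal G=\Big\{x:\ t(x)\ge\tau/C_0,\ \sum_j\rho_j(\tau)u_j^2\le8L,\ u^*(x)\le4L\Big\},\qquad\mathcal B=\mathcal F\setminus\mathcal G.$$

For $\mathcal S\subset\mathcal F$, define the normalized in-degrees

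$$h^+_{\mathcal S}(y)=N\mu\{x\in\mathcal S:\Pi(x,y)\le2/N\},\qquad h^-_{\mathcal S}(y)=N\mu\{x\in\mathcal S:\Pi(x,y)\le1/(4N)\}.$$

Call $(x,r)$ *admissible* if $x\in\mathcal G$ and $1/(2N)\le\mu(B(x,r))\le2/N$.

**Lemma 4** *(a) For admissible $(x,r)$ and fixed $q$, we have $r^2\le CL/\tau$, $|x_{[q]}|^2\le CL$ and $M(x)\le L^C$.*

*(b) If $C_0$ is large enough, then for every fixed $C$,*

$$L^C\big(1+\sup h_{\mathcal B}^+\big)\mu(\mathcal B)^{1/2}\to0.$$

*Proof* By Lemma 2(b), $t(x)r^2\le2\Psi_{t(x)}(x)\le2e\Psi_\tau(x)\le10eL$. The other claims in (a) follow from the definition of $\mathcal G$.

For (b), the third condition defining $\mathcal G$ fails with probability $O(1/N)$. So does the second, because $E\exp(\frac14\sum_j\rho_j(\tau)u_j^2)\le e^{F(\tau)}=N$.

If the first condition fails, then $I_{t_1}(x)>L-\log L$ at $t_1=e\tau/C_0$. Since $E\exp(\frac25\rho_j^2u_j^2)\le e^{2\rho_j}$, this has probability at most

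$$\exp\big\{-\tfrac45(L-\log L-F(t_1))+2D(t_1)\big\}.$$

Under (P), $F(t_1)\sim(e/C_0)^aL$. For large $C_0$ we get $\mu(\mathcal B)\le N^{-3/4}$ and $\sup h^+_{\mathcal B}\le N\mu(\mathcal B)\le N^{1/4}$, which suffices.

Under (E), we have $L-F(t_1)\ge\frac12D(t_1)\log(C_0/e)$, $D(t_1)\sim D_n$ and $D_n=o(L)$. Hence $\mu(\mathcal B)\le e^{-D_n}$ for large $C_0$. It remains to show that $\sup h^+_{\mathcal F}\le e^{o(D_n)}$.

Integrating the $j$th factor of $e^{\ell_t(x,y)}$ over $u_j$ gives the ratio of the $N(0,1-\rho_j(1-\rho_j))$ density to the $N(0,1)$ density at $v_j$. Fatou's lemma then gives, for every $y$,

$$\int e^{\ell_t(x,y)}\mu(dx)\le\prod_j\{1-\rho_j(1-\rho_j)\}^{-1/2}\le e^{\Omega(t)}.$$

Also $\mu\{t(x)<1\}=O(1/N)$, because $I_1(\zeta)$ has an exponential moment of some order greater than one. Sum Lemma 2(b) over the $O(L\log\tau)$ grid points in $[1,e\tau]$. This gives

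$$\sup h^+_{\mathcal F}\le C+CL^2\log\tau\,\max_{1\le t\le e\tau}e^{\Omega(t)}=e^{o(D_n)}.\qquad\square$$

**Lemma 5** *(a) $\int(h^+_{\mathcal G})^2d\mu\le\exp\{2\Gamma+o(\Gamma+\log\tau)\}$.*

*(b) Suppose that the decay is slow. Let $U_n$ be Borel subsets of a fixed bounded subset of $\mathbb R^q$, with Lebesgue measures bounded away from zero. Then there is $h_n\in[1,N]$ such that the set*

$$\mathcal Y_n=\{y:y_{[q]}\in U_n,\ h^-_{\mathcal G}(y)\ge h_n\}$$

*satisfies $h_n^2\,\mu(\mathcal Y_n)\ge e^{2\Gamma-o(\Gamma)}$.*

*Proof* Write $\theta=\theta_*$, $\ell=\ell_t(x,y)$ and $\ell'=\ell_t(x',y)$. With $s=t\lambda_j$, the $j$th summand of $\ell$ is

$$\ell^{(j)}=\tfrac12\log(1+s)+\tfrac12\rho_ju_j^2-\tfrac s2(u_j-v_j)^2.$$

Tilting the standard normal law of $(u_j,u_j',v_j)$ by $\exp\{\theta(\ell^{(j)}+\ell'^{(j)})\}$ gives the precision matrix

$$\begin{pmatrix}\chi&0&-\theta s\\0&\chi&-\theta s\\-\theta s&-\theta s&1+2\theta s\end{pmatrix},\qquad\chi=1+\frac{\theta s^2}{1+s}.$$

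Its determinant is $P_1P_2/(1+s)^2$, and the tilted variance of $v_j$ is $P_1/P_2$. The normalizing constant is therefore $e^{\phi_\theta(s)}$. Taking the product over $j$,

$$\iiint e^{\theta(\ell+\ell')}\mu(dx)\mu(dx')\mu(dy)=e^{\Lambda_t(\theta)}. \tag{5.7}$$

The partial products are uniformly integrable, since the same calculation is valid for every $0<\theta<3/2$.

(a) By Lemma 2(b),

$$h^+_{\mathcal G}(y)\le N(e^3L/N)^\theta\sum_t\int e^{\theta\ell_t(x,y)}\mu(dx),$$

where $t$ runs over the $O(L)$ grid points in $[\tau/C_0,e\tau]$. Apply Minkowski's inequality, (5.7) and Lemma 1(c).

(b) We first choose $t\asymp\tau$ such that $\frac12\Lambda_t'(\theta)=\log(4N)$. Under (P), this is possible by Lemma 1(b) and continuity in $t$. Under (E), (5.1) gives $\frac12\Lambda_t'(1)=F(t)+O(D(t))$. For fixed $C$ we also have $F(C^{\pm1}\tau)-L\sim\pm\frac12D_n\log C$ and $D(C^{\pm1}\tau)\sim D_n$. A large $C$ and continuity again give a solution.

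Let $Q$ have density $\exp\{\theta(\ell+\ell')-\Lambda_t(\theta)\}$ with respect to $\mu^{\otimes3}$. Under $Q$, the triples $(u_j,u'_j,v_j)$ are independent and Gaussian, and $E_Q\ell=\log(4N)$.

Given $y$, the curves $x$ and $x'$ are i.i.d. under $Q$. Thus $\ell^{(j)}$ and $\ell'^{(j)}$ have nonnegative covariance, and the variance of their sum is $\partial_\theta^2\phi_\theta(s)$. By (5.1), $\operatorname{Var}_Q\ell^{(j)}\asymp\rho_j^2$. Hence $\varsigma^2=\operatorname{Var}_Q\ell$ tends to infinity, and $\varsigma=O(\Gamma)$ by (5.5).

The fourth central moment of a quadratic polynomial in Gaussian variables is at most an absolute constant times its squared variance. Lyapunov's theorem therefore gives

$$\varsigma^{-1}\sum_{j>q}(\ell^{(j)}-E_Q\ell^{(j)})\xrightarrow{d}N(0,1).$$

This sum is independent of $y_{[q]}$, and the first $q$ centred summands are bounded in probability. The coordinates of $y_{[q]}$ are independent centred normal variables whose variances tend to $\lambda_j/(3-2\theta)$. So, for each $\epsilon>0$, the event

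$$\mathcal E=\{y_{[q]}\in U_n,\ 0\le\ell-\log(4N)\le\epsilon\varsigma\}$$

has $\liminf Q(\mathcal E)>0$. Define $\mathcal E'$ in the same way with $\ell'$. Conditioning on $y$ and using Jensen's inequality gives $Q(\mathcal E\cap\mathcal E')\ge Q(\mathcal E)^2$.

By Lemma 2(a), $\Pi(x,y)\le1/(4N)$ on $\mathcal E$. It follows that

$$\int_{y_{[q]}\in U_n}(h^-_{\mathcal F})^2d\mu\ge N^2\mu^{\otimes3}(\mathcal E\cap\mathcal E')\ge N^2(4N)^{-2\theta}e^{\Lambda_t(\theta)-2\epsilon\varsigma}Q(\mathcal E)^2.$$

As $\epsilon$ is arbitrary, Lemma 1(c) and (5.5) show that the left side is at least $e^{2\Gamma-o(\Gamma)}$. The same bound holds for $h^-_{\mathcal G}$, because

$$\int(h^-_{\mathcal B})^2d\mu\le\mu(\mathcal B)\sup h^+_{\mathcal B}\to0.$$

Finally, $h^-_{\mathcal G}\le N$. Split $[1,N]$ into $O(L)$ dyadic intervals, and let $h_n$ be the left endpoint of the one that contributes most to the integral. □

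We turn to the smoothing bias. Let $P_{x,r}$ be the probability measure proportional to $K(\|y-x\|/r)\mu(dy)$, and put

$$\bar b(x,r)=\int\{m(x)-m(y)\}P_{x,r}(dy).$$

Lower bounds are needed in two situations:

- **(T1)** $\alpha=2$, and $m\in\mathcal M_2$ is fixed and nonconstant.
- **(T2)** (E) holds, $\alpha\le1$, and $m=m_n$ with $m_n(x)=\varrho^\alpha\cos(x_1/\varrho)$ and $\varrho=L/\sqrt\tau$.

In (T2), $\varrho\to0$ and the $\mathcal M_\alpha$-norm of $m_n$ is at most $3$.

**Lemma 6** *Let $(x,r)$ be admissible.*

*(a) For fixed $m\in\mathcal M_\alpha$, and in (T2), $|\bar b(x,r)|\le L^C\tau^{-\alpha/2}$.*

*(b) In (T1) and (T2), there are sets $U_n$ as in Lemma 5(b) and a fixed sign such that $\pm\bar b(x,r)\ge L^{-C}\tau^{-\alpha/2}$ whenever $\operatorname{dist}(x_{[q]},U_n)\le r$.*

*Proof* For $\alpha\le1$, (a) follows from Lemma 4(a). Now let $m(x)=f(x_{[q]})$, let $\gamma$ be the density of $\zeta_{[q]}$, and put $\xi=(x_j/\lambda_j)_{j\le q}$.

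Integrate out the coordinates beyond $q$. Under $P_{x,r}$, the vector $z=(y-x)_{[q]}$ then has density proportional to $\gamma(x_{[q]}+z)\kappa(z)$, where $\kappa$ is a radial probability density supported in $|z|\le r$. This product is $e^{-\langle\xi,z\rangle}$ times an even function. Hence

$$|Ez|=|E(z\tanh\langle\xi,z\rangle)|\le|\xi|r^2.$$

Taylor's formula gives $|\bar b|\le C(1+|\xi|)r^2$, and Lemma 4(a) completes (a).

In (b), $x_{[q]}$ stays bounded and $r\to0$. Put $w=\int z_1^2\kappa(z)dz$. Lemma 3 and (A2) give

$$\int K(\|y-x\|/r)\mu(dy)\ge L^{-C}/N. \tag{5.8}$$

Together with Lemma 2(b), this shows that $P_{x,r}\le L^C\nu_{x,t(x)}$. Under $\nu_{x,t(x)}$, the variable $z_1$ is normal with variance of order $1/\tau$. Its density under $P_{x,r}$ is therefore at most $L^C\sqrt\tau$. Since the density of $z$ is comparable to $\kappa$, we obtain

$$w\ge L^{-C}/\tau. \tag{5.9}$$

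Next expand $f$ to second order, and use $\gamma(x_{[q]}+z)/\gamma(x_{[q]})=1-\langle\xi,z\rangle+O(|z|^2)$. As in the usual calculation for graph Laplacians (e.g. Ting et al. 2010), radial symmetry gives

$$-\bar b(x,r)=\frac{w}{1+O(r^2)}\Big\{\mathcal Af(x_{[q]})+O\big(\omega+r\|\nabla f\|_\infty+r\|\nabla^2f\|_\infty\big)\Big\}. \tag{5.10}$$

Here $\omega$ is the oscillation of $\nabla^2f$ on the ball of radius $r$ about $x_{[q]}$, the implied constants do not depend on $f$, and

$$\mathcal Af=\tfrac12\Delta f-\langle\xi,\nabla f\rangle=\tfrac12\gamma^{-2}\operatorname{div}(\gamma^2\nabla f).$$

In (T1), integration by parts gives $\int f(\mathcal Af)\gamma^2=-\frac12\int|\nabla f|^2\gamma^2<0$. So the continuous function $\mathcal Af$ has one sign and is bounded away from zero on some ball. Take $U_n$ to be the concentric ball of half the radius. The error inside the braces in (5.10) is $o(1)$, and (5.9) gives the claim.

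In (T2), take $q=1$ and $U_n=\{s\in[-1,1]:\cos(s/\varrho)\ge1/2\}$, whose length tends to $2/3$. We have $r=o(\varrho)$ and $\omega\le2r\varrho^{\alpha-3}$. The braces in (5.10) are thus at most $-\varrho^{\alpha-2}/8$. By (5.9), $\bar b\ge L^{-C}\tau^{-\alpha/2}$. □

### 5.2 Proof of Theorems 1 and 2

Let $m\in\mathcal M_\alpha$ be fixed, or let it be as in (T2). Write $\Pi_{ij}=\Pi(\zeta_i,\zeta_j)$ and $M_i=M(\zeta_i)$. We abbreviate $\zeta_i\in\mathcal S$ to $i\in\mathcal S$.

*Step 1: the sample weights.* With probability tending to one, the following hold for all $i$ and $j$:

1. $1/(2N)\le\mu(B(\zeta_i,H_i))\le2/N$ and $\#\{l:\Pi_{il}\le1/(4N)\}\ge k/8$.
2. $H_i\le1+\|\zeta_i\|$.
3. $\#\{l\in\mathcal S:\Pi_{lj}\le2/N\}\le2k(1+h^+_{\mathcal S}(\zeta_j))$ for $\mathcal S=\mathcal G,\mathcal B$.
4. $\#\{l\in\mathcal G:\Pi_{lj}\le1/(4N)\}\ge kh^-_{\mathcal G}(\zeta_j)/2$ whenever $h^-_{\mathcal G}(\zeta_j)\ge1$.

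Property 2 holds as soon as $k$ curves lie in the unit ball. Given $\zeta_i$ or $\zeta_j$, the others are statements about binomial counts. Chernoff's inequality and a union bound give a failure probability of at most $Cne^{-k/C}$. We work on this event.

By Lemma 3 and (A2), $\Pi_{ij}\le1/(4N)$ implies $K(\|\zeta_i-\zeta_j\|/H_i)\ge1/(CM_i)$. Hence

$$\frac{1\{\Pi_{ij}\le1/(4N)\}}{CkM_i}\le W_{ij}\le\frac{CM_i}k\,1\{\|\zeta_i-\zeta_j\|\le H_i\}. \tag{5.11}$$

Write $W=W_{\mathcal G}+W_{\mathcal B}$, separating good and bad rows. Put $V_j^{\mathcal G}=\sum_{i\in\mathcal G}W_{ij}$. Properties 1 and 3 give $V_j^{\mathcal G}\le L^C(1+h^+_{\mathcal G}(\zeta_j))$. By Lemma 5(a),

$$\frac1n\sum_j(V_j^{\mathcal G})^2=O_P\big(e^{2\Gamma+o(\Gamma+\log\tau)}\big). \tag{5.12}$$

*Step 2: the sample bias.* Let $\mathbf m=(m(\zeta_i))_{i\le n}$ and $\mathbf b=(I-W)\mathbf m$. Condition on an admissible value of $(\zeta_i,H_i)$. The $k-2$ neighbours other than the centre and the farthest one are then i.i.d. from $\mu(\cdot\mid B(\zeta_i,H_i))$.

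The quantity $b_i$ is a ratio of two averages of bounded terms. By Hoeffding's inequality, each average is within $n^{-1/5}$ of its population value, except with probability $C\exp(-kn^{-2/5}/C)$. The population denominator is at least $L^{-C}$ by (5.8). With probability tending to one, therefore,

$$\max_{i\in\mathcal G}|b_i-\bar b(\zeta_i,H_i)|\le n^{-1/6}.$$

Since $L$ and $\tau$ are $n^{o(1)}$, both bounds of Lemma 6 hold for the good $b_i$.

*Step 3: expansion of the estimator.* We have $|b_i|\le CH_i^{\alpha\wedge1}\le C(1+\|\zeta_i\|)$. The moment bound for $M(\zeta)$ and the Cauchy–Schwarz inequality give

$$\sum_{i\in\mathcal B}M_i^2(1+b_i^2)=O_P\big(nL^C\mu(\mathcal B)^{1/2}\big). \tag{5.13}$$

Apply Cauchy–Schwarz in each column, using (5.11), property 3, and the fact that each ball $B(\zeta_i,H_i)$ contains $k$ curves. By Lemma 4(b),

$$|W_{\mathcal B}^T\mathbf b|^2\le C\big(1+\sup h^+_{\mathcal B}\big)\sum_{i\in\mathcal B}M_i^2b_i^2=o_P(n).$$

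Also $|\mathbf b|^2=o_P(n)$, by (5.13) and because $\max_{i\in\mathcal G}H_i\to0$. Since $A\mathbf m=\mathbf b-W^T\mathbf b$, we obtain

$$|A\mathbf m+\mathbf R|^2=o_P(n),\qquad\text{where }\mathbf R=W_{\mathcal G}^T\mathbf b. \tag{5.14}$$

We next show that $\|A-I\|_F=o_P(\sqrt n)$ in Frobenius norm. By (5.11), $\|W\|_F^2\le Ck^{-1}\sum_iM_i=o_P(n)$. By (5.13),

$$\|W_{\mathcal B}^TW_{\mathcal B}\|_F\le\|W_{\mathcal B}\|_F^2=o_P(N)=o_P(\sqrt n).$$

The entries of $W_{\mathcal G}W_{\mathcal G}^T$ lie in $[0,L^C/k]$ and sum to $\sum_j(V_j^{\mathcal G})^2$. Thus

$$\|W_{\mathcal G}^TW_{\mathcal G}\|_F^2=\|W_{\mathcal G}W_{\mathcal G}^T\|_F^2\le\frac{L^C}k\sum_j(V_j^{\mathcal G})^2=O_P\Big(\frac nkN^{2(1-\theta_*)+o(1)}\Big)=o_P(n),$$

because $\theta_*>1/2$ and $N\le k$. This proves the claim.

Let $\boldsymbol\eta_i=\mathbf X_i-E\mathbf X$. Since the rows of $W$ sum to one, $(I-W)\mathbb X$ is unchanged when $\mathbf X_i$ is replaced by $\boldsymbol\eta_i$. Take second moments conditionally on the curves and use (A1). The Frobenius bounds and (5.14) give $n^{-1}\mathbb X^TA\mathbb X\xrightarrow{P}\Sigma$ and

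$$\sqrt n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)=(\Sigma+o_P(1))^{-1}\Big\{\frac1{\sqrt n}\sum_i\boldsymbol\eta_i\varepsilon_i-\mathbf Z_n+o_P(1)\Big\},\qquad\mathbf Z_n=\frac1{\sqrt n}\sum_j\boldsymbol\eta_jR_j. \tag{5.15}$$

By Step 2, $|R_j|\le L^C\tau^{-\alpha/2}V_j^{\mathcal G}$. Hence (5.12) yields

$$|\mathbf Z_n|=O_P\big(\tau^{-\alpha/2}e^{\Gamma+o(\Gamma+\log\tau)}\big). \tag{5.16}$$

*Step 4: the matching lower bound.* Suppose that the decay is slow and that (T1) or (T2) holds. Take $U_n$ from Lemma 6(b), and then $h_n$ and $\mathcal Y_n$ from Lemma 5(b). Put $\mathcal J=\{j:\zeta_j\in\mathcal Y_n\}$. Since

$$n\mu(\mathcal Y_n)\ge n/N^2=k^2/n\to\infty,$$

we have $|\mathcal J|\ge n\mu(\mathcal Y_n)/2$ with probability tending to one.

Let $j\in\mathcal J$. Every good $i$ with $W_{ij}>0$ satisfies $\operatorname{dist}((\zeta_i)_{[q]},U_n)\le H_i$. By Lemma 6(b) and Step 2, all the nonzero terms of $R_j=\sum_{i\in\mathcal G}W_{ij}b_i$ have the same sign. Property 4 and (5.11) give $V_j^{\mathcal G}\ge L^{-C}h_n$. Therefore

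$$|R_j|\ge r_n:=L^{-C}h_n\tau^{-\alpha/2}\qquad(j\in\mathcal J).$$

We use the Kolmogorov–Rogozin inequality (Rogozin 1961). If $Z_1,Z_2,\dots$ are finitely many independent variables, $l>0$ and $p_j=\sup_sP(Z_j\in[s,s+l])$, then

$$\sup_sP\Big(\sum_jZ_j\in[s,s+l]\Big)\le C\Big\{\sum_j(1-p_j)\Big\}^{-1/2}.$$

The first coordinate $\eta_{j1}$ is nondegenerate, so $\sup_sP(\eta_{j1}\in[s,s+l_0])<1$ for some $l_0>0$. Apply the inequality conditionally on the curves, with $Z_j=\eta_{j1}R_j$ and $l=l_0r_n$. Covering by intervals of length $l$ gives

$$P\Big(\Big|\sum_j\eta_{j1}R_j\Big|\le\frac{r_n|\mathcal J|^{1/2}}L\ \Big|\ \zeta_1,\dots,\zeta_n\Big)\le C\big(L^{-1}+|\mathcal J|^{-1/2}\big).$$

With probability tending to one, it follows that

$$|\mathbf Z_n|\ge L^{-C}\tau^{-\alpha/2}h_n\,\mu(\mathcal Y_n)^{1/2}\ge\tau^{-\alpha/2}e^{\Gamma-o(\Gamma)}. \tag{5.17}$$

*Proof of Theorem 1(i)* If $\delta>1/2$, then $\Gamma=o(\log\tau)$. If $\delta=1/2$, then $\Gamma\sim J(2c^2)^{-1}\log\tau$. Under the stated conditions, (5.16) gives $\mathbf Z_n=o_P(1)$. Apply the central limit theorem in (5.15). □

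*Proof of Theorem 1(ii) and Theorem 2* Take $\alpha=2$. In these cases $\Gamma\to\infty$, and $(\Gamma-\log\tau)/\Gamma$ has a positive limit. By (5.16) and (5.17), $\mathbf Z_n$ dominates (5.15), and

$$\log\big(\sqrt n\,|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta|\big)=\Gamma-\log\tau+o_P(\Gamma).$$

Under (E), substitute $\log\tau\sim T_n$. Under (P), substitute $\Gamma=(1-\theta_a)L$ and $\log\tau=o(L)$. □

*Proof of Theorem 1(iii)* Realize the data for all $m$ with the same sequence $(\mathbf X_i,\zeta_i,\varepsilon_i)$. Put

$$\Delta_n(m)=\sqrt n\{\widehat{\boldsymbol\beta}_n(m)-\widehat{\boldsymbol\beta}_n(0)\}.$$

This is a continuous linear map from $\mathcal M_\alpha$ to the space of random vectors with the topology of convergence in probability. The bounded subsets of that space are the tight families. For $m=0$ we have $\mathbf Z_n=0$, so by (5.15), root-$n$ consistency at $m$ is equivalent to boundedness of $\{\Delta_n(m)\}_n$.

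Suppose that this holds on a nonmeagre set. The Banach–Steinhaus theorem for topological vector spaces (Rudin 1991, Theorems 2.4 and 2.5) then shows that the $\Delta_n$ are uniformly bounded on bounded sets. In particular, $\Delta_n(m_n)=O_P(1)$ for the sequence in (T2). But (5.15) and (5.17) give

$$|\Delta_n(m_n)|\ge\tau^{(J/c^2-\alpha)/2-o(1)}\to\infty$$

with probability tending to one, a contradiction. □

### 5.3 Proof of Theorem 3

Each $V_j$ is positive, since $\overline W_{jj}=1/k$. The matrix $S$ is symmetric and positive semidefinite, with nonnegative entries and unit row sums. Its eigenvalues thus lie in $[0,1]$. Also,

$$\operatorname{tr}S=\sum_jV_j^{-1}\sum_i\overline W_{ij}^2=n/k.$$

With $A=(I-S)^2$, we get $\|S\|_F^2\le n/k$ and $\|A-I\|_F^2\le4n/k$.

For every $\mathbf f\in\mathbb R^n$,

$$|A\mathbf f|^2\le|(I-S)\mathbf f|^2\le\mathbf f^T(I-S)\mathbf f=\sum_j\min_s\sum_i\overline W_{ij}(f_i-s)^2\le\sum_{i,j}\overline W_{ij}(f_i-f_j)^2. \tag{5.18}$$

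If $f_i=f(\zeta_i)$ with $f$ $\alpha$-Hölder, the right side is at most $C\sum_iH_i^{2\alpha}$.

This sum is $o_P(n)$. Indeed, by separability $\zeta_1$ lies almost surely in the support of its law, so $k/n\to0$ implies $H_1\xrightarrow{P}0$. We may take $x_0$ in that support. With probability tending to one, $H_i\le1+d(\zeta_i,x_0)$ for all $i$. Dominated convergence gives $E[\min\{H_1,1+d(\zeta_1,x_0)\}^{2\alpha}]\to0$, and Markov's inequality proves the claim.

Let $G$ and $\eta$ be the matrices with rows $g(\zeta_i)^T$ and $\boldsymbol\eta_i^T$. Then $(I-S)\mathbb X=\eta-S\eta+(I-S)G$, and the last two terms have squared Frobenius norm $o_P(n)$. Hence $n^{-1}\mathbb X^TA\mathbb X\xrightarrow{P}\Sigma$. Finally,

$$\mathbb X^TA(\mathbf m+\boldsymbol\varepsilon)=\eta^T\boldsymbol\varepsilon+\eta^T(A-I)\boldsymbol\varepsilon+\eta^TA\mathbf m+G^TA\boldsymbol\varepsilon+G^TA\mathbf m.$$

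Given the curves, each of the three middle terms has second moment $o_P(n)$. By Cauchy–Schwarz and (5.18), the last term has norm at most $C\sum_iH_i^{2\alpha}$. It vanishes when $g$ is constant. □

## References

Abadie A, Imbens GW (2006) Large sample properties of matching estimators for average treatment effects. Econometrica 74:235–267

Aneiros-Pérez G, Vieu P (2006) Semi-functional partial linear regression. Stat Probab Lett 76:1102–1110

Borell C (1974) Convex measures on locally convex spaces. Ark Mat 12:239–252

Coifman RR, Hirn MJ (2013) Bi-stochastic kernels via asymmetric affinity functions. Appl Comput Harmon Anal 35:177–180

Criado A, Sjögren P (2014) Bounds for maximal functions associated with rotational invariant measures in high dimensions. J Geom Anal 24:595–612

Dembo A, Kontoyiannis I (2002) Source coding, large deviations, and approximate pattern matching. IEEE Trans Inf Theory 48:1590–1615

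Dereich S (2003) Small ball probabilities around random centers of Gaussian measures and applications to quantization. J Theor Probab 16:427–449

Feng Y, Li J, Song X (2022) Testing linearity in semi-functional partially linear regression models. arXiv:2212.00524

Hörmann S, Strenger D (2025) Azadkia–Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732

Ling N, Aneiros G, Vieu P (2020) kNN estimation in functional partial linear modeling. Stat Pap 61:423–444

Liu W, He J, Chang SF (2010) Large graph construction for scalable semi-supervised learning. In: Proceedings of the 27th International Conference on Machine Learning

Radovanović M, Nanopoulos A, Ivanović M (2010) Hubs in space: popular nearest neighbors in high-dimensional data. J Mach Learn Res 11:2487–2531

Robinson PM (1988) Root-N-consistent semiparametric regression. Econometrica 56:931–954

Rogozin BA (1961) An estimate for concentration functions. Theory Probab Appl 6:94–97

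Rudin W (1991) Functional analysis, 2nd edn. McGraw-Hill, New York

Speckman P (1988) Kernel smoothing in partial linear models. J R Stat Soc B 50:413–436

Stone CJ (1977) Consistent nonparametric regression. Ann Stat 5:595–620

Ting D, Huang L, Jordan MI (2010) An analysis of the convergence of graph Laplacians. In: Proceedings of the 27th International Conference on Machine Learning
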